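# Exactness of the Projective Penalty under Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective penalty function $f(\pi_D(x))+M\rho_D(x)$ has the same local minima as the problem of minimizing $f$ on a convex set $D\subset\mathbb R^n$, whatever the coefficient $M>0$. The successive smoothing method minimizes kernel averages of this function. We ask for which $M$ the stationary points of the averages still approach the solutions when $f$ is convex and $L$-Lipschitz. For the ball and Gaussian kernels no coefficient suffices: for every $M$ there is a linear program on a triangle for which local minima of the averages converge to a non-optimal vertex. For the kernel proportional to $(1+\|z\|)^{-n-2}$ every $M\ge(n+2)L$ suffices, and we obtain a rate of convergence for the stochastic finite-difference method. No rotation-invariant kernel admits $M<(n-2)L$. For the Gaussian kernel, the coefficient needed for relative accuracy $\varepsilon$ is $L\sqrt n\,\min\{1/\varepsilon,\sqrt{n+\ln(1/\varepsilon)}\}$ up to absolute constants.

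## 1 Introduction

Smoothing is one of the main tools of optimization without derivatives. The objective is replaced by its average over random perturbations, and the gradient of the average is estimated by finite differences [2, 3, 8, 13]. Under constraints the perturbed points leave the feasible set, where the objective may be undefined, so the objective must first be extended.

Norkin [9] introduced the projective penalty function for this purpose. It evaluates the objective at the nearest feasible point and adds a multiple $M$ of the distance to that point. Galvan, Sciandrone and Lucidi [4] proved that the construction preserves local and global minima for convex feasible sets, and [10] extended this to closed sets. Unlike the classical exact penalties, it is exact for every $M>0$.

Norkin, Pichler and Kozyriev [11] combined the two techniques. They form the projective penalty and minimize its ball or Gaussian averages locally while the smoothing parameter tends to zero. They estimate the rate of convergence when the function being smoothed is convex.

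But the projective penalty is in general nonconvex even for a linear program, so these estimates do not cover it. Uniform convergence of the averages controls only their global minima. It therefore remains to be decided whether smoothing creates false local minima, and whether the coefficient $M$ can prevent this. To our knowledge, this question has not been considered.

In this paper we answer it for convex $L$-Lipschitz objectives in dimension $n\ge3$.

First, we show that a kernel with polynomial tails preserves exactness when $M\ge(n+2)L$, for all feasible sets at once (Theorem 1). This gives a rate of convergence for the finite-difference method applied to the nonconvex penalty function (Theorem 2).

Next, we show that both ingredients are necessary. Every rotation-invariant kernel creates false minima when $M<(n-2)L$. A kernel with finite moments of all orders, such as the ball or Gaussian kernel, creates them for every $M$ (Theorem 3).

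Finally, for the Gaussian kernel and $n\ge4$, we find up to absolute constants the coefficient that guarantees a given accuracy of all stationary points (Theorems 4 and 5).

Several ideas are borrowed. The factor $n$ in Theorem 3 comes from the classical formula for the Steiner point, applied to a ball with a cap removed, as in the work of Bubeck, Klartag, Lee, Li and Sellke on nested convex bodies [1]. The random slabs in Theorem 5 adapt Nazarov's construction of convex sets with large Gaussian perimeter [6]. Smoothing of star-convex functions was used in [5], and heavy-tailed smoothing kernels were used for other purposes in [14].

## 2 The projective penalty function and its smoothing

Let $n\ge3$ and consider the problem
$$f(x)\to\min_{x\in D},\tag{1}$$
where $D\subset\mathbb R^n$ is a non-empty convex compact set of diameter at most $R$, and $f$ is convex and Lipschitz on $D$ with constant $L>0$ in the Euclidean norm. Let $x^*$ be a solution and $f^*=f(x^*)$. Denote by $\pi=\pi_D$ the projection on $D$ and by $\rho=\rho_D$ the distance to $D$. The projective penalty function
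$$F(x)=f(\pi(x))+M\rho(x),\qquad M>0,$$
is $(L+M)$-Lipschitz.

By a *kernel* we mean a rotation-invariant probability density $\mu$ on $\mathbb R^n$ with a finite first moment. The letter $z$ denotes a random vector with this density. The smoothed functions
$$F_h(x)=\mathbb E F(x+hz),\qquad h>0,$$
are continuously differentiable, and $\nabla F_h(x)=\mathbb E\nabla F(x+hz)$. Replacing $D$ by $D/h$ and $f$ by $f(h\,\cdot)/h$ reduces any $h$ to $h=1$ without changing $L$ or $M$.

**Definition 1** (Exactness threshold). A number $m$ is *sufficient* for $\mu$ if the following holds for every problem (1) and every $M\ge mL$: whenever $h_k\to0$ and $\nabla F_{h_k}(x_k)=0$, all cluster points of $\{x_k\}$ solve (1). The *threshold* $m^*(\mu)\in[0,\infty]$ is the infimum of the sufficient numbers.

*Remark 1.* Clarke stationarity of $F$ does not settle the question. It is stated in [10, Sec. 3], with reference to [4], that Clarke stationary points of $F$ are stationary for (1), but this needs an additional assumption. If $D$ is the segment $[0,e_1]$ and $f(x)=-x_1$, then $F(x)=M\|x\|$ for $x_1<0$. Hence $\pm Me_2\in\partial F(0)$, and the worst feasible point is Clarke stationary for every $M$.

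### 2.1 Two estimates for the gradients of smoothed functions

Put $\nu(y)=(y-\pi(y))/\rho(y)$ outside $D$ and $\nu(y)=0$ on $D$. The map $\pi$ is nonexpansive, is the gradient of a convex function, and is constant along normal rays. Hence almost everywhere it has a Jacobian $J$, and
$$J=J^\top,\qquad 0\preceq J\preceq I,\qquad J\nu=0,\qquad\nabla\rho=\nu.\tag{2}$$

We call a kernel *regular* if it is positive, locally Lipschitz, nonincreasing in $\|z\|$, and $\int(1+\|z\|)\|\nabla\mu\|\,dz<\infty$. Then
$$\nabla F_h(x)=-h^{-1}\,\mathbb E\big[F(x+hz)\nabla\ln\mu(z)\big].\tag{3}$$

**Lemma 1.** *Let $\mu$ be regular. If $\rho(x)\ge h$, then*
$$\|\nabla F_h(x)\|\ge M\chi-L,\qquad \chi=\frac1n\,\mathbb E\,\frac{\|z\|\,\|\nabla\ln\mu(z)\|}{1+\|z\|}.$$

*Proof.* We may assume that $h=1$, $x=0$ and $\pi(x)=-ae_1$ with $a\ge1$. Then $p_1\le-a$ for all $p\in D$. Let $z_1>0$, and let $z'$ be obtained from $z$ by changing the sign of $z_1$. For $p\in D$,
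$$\|z-p\|^2-\|z'-p\|^2=-4z_1p_1\ge4az_1,$$
so $\rho(z)^2-\rho(z')^2\ge4az_1$. Both distances are at most $a+\|z\|$. Therefore
$$\rho(z)-\rho(z')\ge\frac{2az_1}{a+\|z\|}\ge\frac{2z_1}{1+\|z\|}.$$
The derivative of $\mathbb E\rho(\cdot+z)$ at $0$ in the direction $e_1$ is thus
$$\int_{z_1>0}\big(\rho(z)-\rho(z')\big)\frac{z_1}{\|z\|}\|\nabla\mu\|\,dz\ \ge\ \int\frac{z_1^2\,\|\nabla\mu\|}{\|z\|(1+\|z\|)}\,dz=\chi .$$
It remains to note that $f\circ\pi$ is $L$-Lipschitz. ∎

**Lemma 2.** *Let $\mu$ be regular, $x\in\mathbb R^n$ and $q\in D$. Put $y=x+hz$ and $\sigma(y)=\langle\nu(y),\pi(y)-q\rangle\in[0,R]$. Then*
$$\begin{aligned}f(\pi(x))-f(q)\le{}&\langle\nabla F_h(x),x-q\rangle+(M+2L)h\,\mathbb E\|z\|\\&+\mathbb E\Big[\sigma(y)\Big(L\frac{\rho(y)}h\|\nabla\ln\mu(z)\|-M\Big)\Big].\end{aligned}\tag{4}$$

*Proof.* Extend $f$ to $\mathbb R^n$ by the formula $\min_{p\in D}\{f(p)+L\|\cdot-p\|\}$ and mollify. This approximates $f$ uniformly by smooth convex $L$-Lipschitz functions, and by (3) the gradients $\nabla F_h$ converge. So we may assume that $f$ is smooth.

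Put $g(y)=\nabla f(\pi(y))$, so that $\nabla F=Jg+M\nu$ almost everywhere. Consider the locally Lipschitz function
$$w(y)=\rho(y)\sigma(y)=\langle y-\pi(y),\pi(y)-q\rangle\ge0 .$$
By (2), $\nabla w=(I-J)(\pi(y)-q)$, and hence $J(y-q)=\pi(y)-q-\nabla w$. Also $\langle\nu,y-q\rangle=\rho+\sigma\ge\sigma$. Convexity of $f$ gives
$$\langle\nabla F(y),y-q\rangle\ge f(\pi(y))-f(q)-\langle g,\nabla w\rangle+M\sigma.\tag{5}$$

We use convexity once more. Both $\nabla^2f$ and $J$ are positive semidefinite, so
$$\operatorname{div}g=\operatorname{tr}\big(\nabla^2f(\pi(y))J\big)\ge0 .$$
The functions $g$, $\operatorname{div}g$ and $\nabla w$ are bounded, and $w$ grows at most linearly. We may therefore integrate by parts:
$$\mathbb E\langle g,\nabla w\rangle=-\mathbb E[w\operatorname{div}g]-\frac1h\mathbb E\big[w\langle g,\nabla\ln\mu(z)\rangle\big]\le\frac Lh\,\mathbb E\big[\rho\sigma\|\nabla\ln\mu(z)\|\big].$$
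Now take expectations in (5) and use $\langle\nabla F(y),y-x\rangle\le(L+M)h\|z\|$ and $f(\pi(y))\ge f(\pi(x))-Lh\|z\|$. ∎

## 3 Exactness under heavy-tailed smoothing

The distance $\rho(y)$ in (4) grows linearly in $\|z\|$. This suggests a kernel whose logarithmic gradient decays like $1/\|z\|$. We take
$$\mu(z)=c_n(1+\|z\|)^{-n-2},\tag{6}$$
where $c_n$ is the normalizing constant. It can be sampled as $z=\theta\,\zeta/(1-\zeta)$, where $\theta$ is uniform on the unit sphere and $\zeta$ is an independent $\mathrm{Beta}(n,2)$ variable. Consequently
$$\|\nabla\ln\mu(z)\|=\frac{n+2}{1+\|z\|},\qquad\mathbb E\|z\|=n,\qquad\chi=\frac{n+2}n\,\mathbb E[\zeta(1-\zeta)]=\frac2{n+3}.$$

**Theorem 1** (Absence of false stationary points). *Let $\mu$ be the kernel (6) and $M\ge(n+2)L$. If $\rho(x)\le h$, then*
$$f(\pi(x))-f^*\le\langle\nabla F_h(x),x-x^*\rangle+2Mnh.\tag{7}$$
*If $\rho(x)\ge h$, then $\|\nabla F_h(x)\|\ge L/2$. Hence for all $x\in\mathbb R^n$*
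$$f(\pi(x))-f^*\le2\|\nabla F_h(x)\|\,\|x-x^*\|+2Mnh,$$
*and $m^*(\mu)\le n+2$.*

*Proof.* If $\rho(x)\le h$, then $\rho(y)/h\le1+\|z\|$. So the last term of (4) is nonpositive, and (7) follows. If $\rho(x)\ge h$, Lemma 1 gives
$$\|\nabla F_h(x)\|\ge L\,\frac{n+1}{n+3}\ge \frac L2,$$
while $f(\pi(x))-f^*\le L\|x-x^*\|$. In particular, every stationary point satisfies $\rho(x)<h$ and $f(\pi(x))-f^*\le2Mnh$. ∎

Inequality (7) is an approximate star-convexity property. It can replace convexity in the standard analysis of trajectory averaging [7, 11].

**Theorem 2** (Rate of convergence of the finite-difference method). *Under the conditions of Theorem 1, let $x_1\in D$ and $x_{t+1}=\pi(x_t-\gamma\eta_t)$, where*
$$\eta_t=\frac1K\sum_{k=1}^K\frac{F(x_t+hz_t^k)-F(x_t-hz_t^k)}{2h}\cdot\frac{(n+2)\,z_t^k}{\|z_t^k\|(1+\|z_t^k\|)}$$
*and the $z_t^k$ are independent with density (6). Put $G=(L+M)\sqrt{1+5n/K}$ and $\gamma=R/(G\sqrt T)$. Then $\bar x_T=T^{-1}\sum_{t=1}^Tx_t$ satisfies*
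$$\mathbb Ef(\bar x_T)-f^*\le\frac{RG}{\sqrt T}+2Mnh.$$

*Proof.* By (3), $\mathbb E[\eta_t\mid x_t]=\nabla F_h(x_t)$. For fixed $r>0$ the function
$$\theta\mapsto\frac{F(x_t+hr\theta)-F(x_t-hr\theta)}{2h(1+r)}$$
is odd and $(L+M)$-Lipschitz on the unit sphere. By the Poincaré inequality its mean square is at most $(L+M)^2/(n-1)$. Since $(n+2)^2/(n-1)\le5n$, we get $\mathbb E\|\eta_t\|^2\le G^2$. Nonexpansiveness of $\pi$ and (7) give
$$2\gamma\big(\mathbb Ef(x_t)-f^*-2Mnh\big)\le\mathbb E\|x_t-x^*\|^2-\mathbb E\|x_{t+1}-x^*\|^2+\gamma^2G^2 .$$
Sum over $t$ and use convexity of $f$. ∎

The method evaluates $f$ only on $D$ and needs no interior point. For $M=(n+2)L$ the bound is larger by a factor of order $n$ than the bounds for convex functions that can be evaluated outside $D$ [11, 13]. We do not claim that this rate is optimal.

## 4 False local minima of smoothed penalty functions

We write points of $\mathbb R^n$ as $(t,u)\in\mathbb R\times\mathbb R^{n-1}$, and $z=(z_t,\tilde z)$. False minima are first constructed for $h=1$ on unbounded sets.

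**Definition 2** (Trap). Let $\Omega$ be a closed convex set containing the ray $\{(t,0):t\ge0\}$. Let $f$ be a convex positively homogeneous function on $\mathbb R^n$ with $f(1,0)=-\varepsilon<0$. The pair $(\Omega,f)$ is a *trap of slope $\varepsilon$* if its smoothed penalty function satisfies $\inf_UF_1<\min_{\partial U}F_1$ for some bounded open set $U$.

**Lemma 3.** *Let $(\Omega,f)$ be a trap of slope $\varepsilon$, and let $D$ be the intersection of $h\Omega$ with the unit ball or with the cube $[-1,1]^n$. For all small $h$, the function $F_h$ of problem (1) has a local minimizer $x_h=O(h)$, whereas $f^*\le f(0)-\varepsilon$. If $\Omega$ is a cone, then $D$ does not depend on $h$.*

*Proof.* If $\|x\|\le1/h$, then $h\pi_\Omega(x)$ lies in the unit ball, so it equals $\pi_D(hx)$. For such $x$, the value $F(hx)/h$ therefore coincides with the penalty function of $(\Omega,f)$ at $x$. Both functions are Lipschitz uniformly in $h$, and $\mathbb E\|z\|<\infty$. So $F_h(hx)/h$ converges to the smoothed penalty function of the trap, uniformly on $\overline U$. For small $h$ its minimum over $\overline U$ is attained in $U$. Finally, $(1,0)\in D$. ∎

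The next lemma shows that a trap appears whenever adding a constraint *decreases* the minimum of a smoothed penalty function. Fix $g\in\mathbb R^{n-1}$. For a closed convex set $A\subset\mathbb R^{n-1}$ put
$$\Phi_A(u)=\langle g,\pi_A(u)\rangle+M\rho_A(u),\qquad V(A)=\inf_u\mathbb E\,\Phi_A(u+\tilde z).$$

**Lemma 4.** *Let $\mathcal K\subset\mathbb R^{n-1}$ be a closed convex cone with $\langle g,u\rangle>0$ on $\mathcal K\setminus\{0\}$. For a fixed vector $a$, let $\mathcal K_\tau=\{u\in\mathcal K:\langle a,u\rangle\le\tau\}$. Suppose that $V(\mathcal K_\tau)<V(\mathcal K)$ for some $\tau\ge0$. Then for some $\delta\in(0,1)$ and all small $\varepsilon>0$, the cone and the linear function*
$$\Omega=\{(t,u):t\ge0,\ u\in\mathcal K_{\delta t}\},\qquad f(t,u)=\langle g,u\rangle-\varepsilon t$$
*form a trap.*

*Proof.* If non-empty closed convex sets converge in the Painlevé–Kuratowski sense to a non-empty set, the projections on them converge pointwise [12, Proposition 4.9]. For sets containing $0$, the penalty functions vanish at $0$ and are uniformly Lipschitz. So their averages converge locally uniformly.

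Take $\varepsilon=0$ first. Choose $c\in(0,M]$ with $\langle g,u\rangle\ge c\|u\|$ on $\mathcal K$. All penalty functions in this proof are at least $c\|u\|$, and by Jensen's inequality so are their averages. Thus the minima over $u$ converge as well.

We have $\mathcal K_\tau\to\mathcal K_0$ as $\tau\downarrow0$ and $\mathcal K_\tau\to\mathcal K$ as $\tau\uparrow\infty$. Hence there are $0<\tau_1<\tau_2$ with $V(\mathcal K_{\tau_1})<V(\mathcal K_{\tau_2})$.

For $\tau>0$ and $t>-\tau/\delta$ we have $\mathcal K_{\tau+\delta t}=(1+\delta t/\tau)\mathcal K_\tau$. So $\Omega-(\tau/\delta,0)\to\mathbb R\times\mathcal K_\tau$ as $\delta\to0$, and therefore $\min_uF_1(\tau/\delta,u)\to V(\mathcal K_\tau)$. Fix $\delta$ such that
$$\min_uF_1(\tau_1/\delta,u)<\min_uF_1(\tau_2/\delta,u).$$
Since $F_1(t,u)\ge\max\{c\|u\|,-Mt\}$, the inequality of Definition 2 holds for $U=(-r,\tau_2/\delta)\times\{\|u\|<r\}$ with large $r$. Passing to $\varepsilon>0$ changes $F_1$ on $\overline U$ by $O(\varepsilon)$, so the inequality persists. ∎

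**Theorem 3** (Existence of false minima). *Let $\mu$ be a kernel and $L,M>0$. Assume that either*

*(a) $M<(n-2)L$, or*

*(b) $\mu$ has finite moments of all orders.*

*Then there is a problem (1) with a linear $L$-Lipschitz objective such that $F_h$ has a local minimizer $x_h$ for every small $h$, and $x_h$ converges to a non-optimal point as $h\to0$. In case (b), $D$ can be taken to be a triangle.*

*Proof.* By Lemma 3 it is enough to verify the condition of Lemma 4 with $\|g\|<L$. We may multiply $L$ and $M$ by a common factor. Put $d=n-2$, and write $u=(s,y)\in\mathbb R\times\mathbb R^d$ and $\tilde z=(z_s,z_y)$.

Let $\gamma>0$ be the $s$-component of $g$. For the ray $\mathcal R=\{s\ge0,\ y=0\}$,
$$\Phi_{\mathcal R}(s,y)=\gamma s^++M\sqrt{(s^-)^2+\|y\|^2}.$$
Every minimizer of $\mathbb E\Phi_{\mathcal R}(\cdot+\tilde z)$ has the form
$$(s^*,0)\quad\text{with}\quad\mathbb E(s^*+z_s)^+>0.\tag{8}$$
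Indeed, for $v=((s+z_s)^-,z_y)$ and $p=(0,y)\ne0$, the inequality $\|v+p\|+\|v-p\|\ge2\|v\|$ is strict when $|\langle z_y,y\rangle|<\|y\|^2$. This event has positive probability, so by symmetry $y=0$ at a minimizer. If $s^*+z_s<0$ almost surely, the derivative in $s$ is negative, which is impossible at a minimizer.

*Case (a).* Normalize so that $L>1$ and $M<d$. Take $\langle g,u\rangle=\gamma s+y_1$ with $1+\gamma^2<L^2$, and fix $\alpha\in(M/d,1)$. Let $A_1$ be the unit ball of $\mathbb R^d$ and $A_0=A_1\cap\{y_1\le\alpha\}$. For $A\in\{A_0,A_1\}$ and $0<\beta<\gamma/2$, put
$$\mathcal K(A)=\{(s,y):s\ge0,\ y\in\beta sA\}.$$
The cone $\mathcal K(A_0)$ is cut from $\mathcal K(A_1)$ by one homogeneous linear inequality. We show that $V(\mathcal K(A_0))<V(\mathcal K(A_1))$ for some small $\beta$.

Let $(s',y')$ be the projection of $u=(s,y)$ on $\mathcal K(A)$, and write $y'=\beta s'p$ with $p\in A$. If $s'=0$, then $s\le0$. If $s'>0$, then $p$ maximizes $\langle y-y',\cdot\rangle$ on $A$. In this case, orthogonality of the projection and the residual gives
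$$s'-s=\beta\langle y-y',p\rangle.$$
In both cases $|s'-s^+|\le\beta\|u\|$ and $\|y'\|\le\beta\|u\|$. Hence
$$|\Phi_{\mathcal K(A)}(u)-\Phi_{\mathcal R}(u)|\le2(L+M)\beta\|u\|.\tag{9}$$

Let $H_A$ be the support function of $A$. Suppose that $\beta\to0$ and $u_\beta\to(s,y)$, where $s\ne0$, $y\ne0$ and $H_A$ is differentiable at $y$. If $s<0$, the projection of $u_\beta$ is eventually $0$. If $s>0$, then $p\to\nabla H_A(y)$, so
$$\beta^{-1}\big(\pi_{\mathcal K(A)}(u_\beta)-\pi_{\mathcal R}(u_\beta)\big)\to\big(H_A(y),\,s\nabla H_A(y)\big).$$
With $\theta=y/\|y\|$, it follows that
$$\frac{\Phi_{\mathcal K(A)}(u_\beta)-\Phi_{\mathcal R}(u_\beta)}\beta\to\mathbf 1_{s>0}\Big[\gamma H_A(y)+s\big(\partial_1H_A(\theta)-MH_A(\theta)\big)\Big].\tag{10}$$

The minimizers defining $V(\mathcal K(A_1))$ are bounded as $\beta\to0$. Along a subsequence they converge to a point of the form (8). Use them as trial points for $V(\mathcal K(A_0))$, and put $H=H_{A_1}-H_{A_0}\ge0$. The direction $\theta$ of $z_y$ is uniform and independent of $z_s$. By (9), (10) and dominated convergence, along the subsequence
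$$\liminf\frac{V(\mathcal K(A_1))-V(\mathcal K(A_0))}\beta\ge\mathbb E(s^*+z_s)^+\cdot\mathbb E\big[\partial_1H(\theta)-MH(\theta)\big].$$
The divergence theorem on the unit ball gives the Steiner point formula $\mathbb E\nabla H(\theta)=d\,\mathbb E[H(\theta)\theta]$. So the last factor equals $\mathbb E[H(\theta)(d\,\theta_1-M)]$. It is positive, because $H(\theta)>0$ exactly when $\theta_1>\alpha$, and $\alpha>M/d$.

*Case (b).* Normalize so that $L>1$ and $M$ is large. Take $\mathcal K=\mathcal R$ and $\langle g,u\rangle=\langle a,u\rangle=s$. At $s=0$ the convex function $\mathbb E\Phi_{\mathcal R}((s,0)+\tilde z)$ has derivative $\frac12-M\,\mathbb E[z_s^-/\|\tilde z\|]<0$. Hence $s^*>0$.

For $b>0$, the trial point $(s^*,0)$ gives
$$V(\mathcal K)-V(\mathcal K_{s^*+b})\ge\Gamma(b):=\mathbb E\Big[\ell-M\Big(\sqrt{\ell^2+\|z_y\|^2}-\|z_y\|\Big)\Big],\qquad\ell=(z_s-b)^+ .$$
Let $\Gamma_0(b)$ be the same expression with $\tilde z$ uniform on the unit sphere of $\mathbb R^{n-1}$. In that case $z_s$ has density proportional to $(1-s^2)^{(n-4)/2}$, and $\|z_y\|^2=1-z_s^2$. As $b\uparrow1$, the term $\mathbb E\ell$ has exact order $(1-b)^{n/2}$. The subtracted term is $O((1-b)^{n/2+1/4})$, because
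$$\sqrt{\ell^2+r^2}-r\le\min\{\ell,\ell^2/r\}\le\ell^{3/2}r^{-1/2}.$$
Thus $\Gamma_0$ is bounded, positive on some interval $(b_0,1)$, and zero for $b\ge1$. So $\int_0^1b^{k-1}\Gamma_0(b)\,db>0$ for large $k$.

By rotation invariance, $\Gamma(b)=\mathbb E\big[\|\tilde z\|\,\Gamma_0(b/\|\tilde z\|)\big]$. Since all moments are finite, Fubini's theorem gives
$$\int_0^\infty b^{k-1}\Gamma(b)\,db=\mathbb E\|\tilde z\|^{k+1}\int_0^1b^{k-1}\Gamma_0(b)\,db>0 .$$
Hence $\Gamma(b)>0$ for some $b$. With the cube in Lemma 3, the resulting problem is
$$s-\varepsilon t\to\min,\qquad0\le s\le\delta t,\quad t\le1,\quad y=0.\qquad∎$$

**Corollary 1.** *The best threshold over all kernels satisfies*
$$n-2\le\inf_\mu m^*(\mu)\le n+2 .$$
*For the ball and Gaussian kernels, $m^*(\mu)=\infty$.*

*Remark 2.* The empty interior of the triangle is not essential. The inequality in Definition 2 is stable under convergence of sets. So the constraint $y=0$ can be relaxed to $\|y\|_\infty\le\beta s$ with a small $\beta>0$.

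## 5 Selection of the penalty coefficient for Gaussian smoothing

From now on $z$ is a standard Gaussian vector. False minima cannot be excluded, but a large coefficient makes them nearly optimal. We measure the remaining error by
$$\Delta_n(m)=\limsup_{h\to0}\ \sup\big\{f(\pi(x))-f^*:\ \nabla F_h(x)=0\big\}.$$
For each $h$, the supremum is taken over all problems (1) with $L=R=1$ and $M=m$, and over all their stationary points $x$.

### 5.1 Upper bounds

**Lemma 5.** *Let $\rho(x)\le1$ and $y=x+z$. Let $A(y)\ge0$ be a bounded measurable function of $(\pi(y),\nu(y))$. Then*
$$\mathbb E[A\rho(y)^2]\le3n\,\mathbb EA,\qquad\mathbb E[A\rho(y)]\le2\sqrt n\,\mathbb EA.$$

*Proof.* For $\lambda\ge1$, the map $T_\lambda y=\pi(y)+\lambda(y-\pi(y))$ is a bi-Lipschitz bijection of $\mathbb R^n$ that preserves $A$. By (2), its Jacobian determinant is at most $\lambda^n$. Hence
$$\mathbb EA\le\lambda^n\int A(y)\,\mu(T_\lambda y-x)\,dy,$$
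with equality at $\lambda=1$. Differentiating at $\lambda=1$ gives $\mathbb E[A\langle y-\pi(y),z\rangle]\le n\,\mathbb EA$. Since $\langle y-\pi(y),\pi(y)-\pi(x)\rangle\ge0$ and $\rho(x)\le1$,
$$\langle y-\pi(y),z\rangle\ge\rho(y)^2-\rho(y)\ge\tfrac12\big(\rho(y)^2-1\big).$$
So $\mathbb E[A\rho^2]\le(2n+1)\mathbb EA$. The second bound follows by the Cauchy–Schwarz inequality. ∎

**Theorem 4** (Accuracy of stationary points). *Let $m=M/L\ge3\sqrt n$ and $\nabla F_h(x)=0$. Then $\rho(x)<h$ and*
$$f(\pi(x))-f^*\le LR\,\frac{\sqrt n}m+3Mh\sqrt n .$$
*If $m\ge14n$, the factor $\sqrt n/m$ can be replaced by $e^{-m^2/(32n)}$.*

*Proof.* Assume that $h=1$, and put $y=x+z$. Jensen's inequality and $\mathbb E\|z\|\ge\sqrt{n-1}$ give
$$\chi=\frac1n\,\mathbb E\frac{\|z\|^2}{1+\|z\|}\ge\frac{\sqrt{n-1}}{2n}>\frac1{3\sqrt n}.$$
So $\rho(x)<1$ by Lemma 1.

For the first bound we show that, for any $x$ with $\rho(x)\le1$, any $q\in D$ and $v=\pi(x)-q$,
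$$\langle\nabla F_1(x),v\rangle\ge f(\pi(x))-f(q)-\frac{L^2\sqrt n}M\|v\|-2(L+M)\sqrt n.\tag{11}$$
We may assume that $v\ne0$ and, as in Lemma 2, that $f$ is smooth. Put $g=\nabla f(\pi(y))$, $e=v/\|v\|$ and $\beta=\mathbb E|\langle\nu(y),e\rangle|$. Then
$$\langle\nabla F(y),v\rangle=\langle g,v\rangle-\langle g,(I-J)v\rangle+M\langle\nu,v\rangle.$$
Since $\|\pi(y)-\pi(x)\|\le\|z\|$,
$$\langle g,v\rangle\ge f(\pi(x))-f(q)-2L\|z\|,\qquad\langle\nu,v\rangle\ge-\|z\|.$$
The second inequality implies $\mathbb E\langle\nu,v\rangle\ge\beta\|v\|-2\sqrt n$.

To estimate the middle term, put $W(y)=\rho(y)\langle\nu(y),e\rangle$. By (2),
$$\partial_eW=\langle(I-J)e,e\rangle\ge\|(I-J)e\|^2.$$
Let $s=\langle z,e\rangle$ and $\omega(s)=1/(1+|s|)$. Then $|s\omega-\omega'|\le1$ and $\mathbb E\omega^{-1}\le2$. The Cauchy–Schwarz inequality, Gaussian integration by parts and Lemma 5 give
$$\big(\mathbb E\|(I-J)e\|\big)^2\le2\,\mathbb E[\omega\,\partial_eW]=2\,\mathbb E[(s\omega-\omega')W]\le2\,\mathbb E|W|\le4\sqrt n\,\beta .$$
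As $M\beta-2Ln^{1/4}\sqrt\beta\ge-L^2\sqrt n/M$, we obtain (11). Taking $q=x^*$ proves the first bound.

For the second bound we use (4) with $q=x^*$. Here $\|\nabla\ln\mu(z)\|=\|z\|\le\rho(y)+b$, where $b=\|\pi(y)-x\|\le\|z\|+1$. Lemma 5 applies to $A=\sigma$ and to $A=\sigma b$. For $m\ge14n$ and $r=m/(4\sqrt n)$ it gives
$$\mathbb E\big[\sigma(\rho\|z\|-m)\big]\le\mathbb E\big[\sigma(3n+2\sqrt n\,b-m)\big]\le2\sqrt n\,R\;\mathbb E\big(\|z\|-\sqrt n-r\big)^+ .$$
By Gaussian concentration, the last expectation is at most $e^{-r^2/2}/r$. Since $r\ge2\sqrt n$, the claim follows. ∎

### 5.2 Lower bounds

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 5** (Sharpness). *Let $n\ge4$. Then*
$$\Delta_n(m)\ge c\,e^{-Cm^2/n}\ \text{ for all }m>0,\qquad\Delta_n(m)\ge c\min\Big\{1,\frac{\sqrt n}m\Big\}\ \text{ for }m\le cn .$$
*Both bounds hold even if only local minimizers are admitted in the definition of $\Delta_n$.*

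*Proof.* We construct traps with a $7$-Lipschitz objective and $M=7m$. By Lemma 3 and rescaling, such a trap of slope $\varepsilon$ gives $\Delta_n(m)\ge\varepsilon/14$.

*Step 1: Gaussian tails.* Let $\xi$ be standard normal and $b\ge1$. Put $p_0=\mathbb P(|\xi|\ge b)$. Let $\kappa\in[b,b+1]$ be the ratio of the normal density at $b$ to $\mathbb P(\xi\ge b)$. The normal tail is log-concave, and on $[b,b+1]$ the same ratio is at most $b+2\le3\kappa$. Hence
$$\mathbb P(|\xi|\ge b+s/\kappa)\le p_0e^{-s}\quad(s\in\mathbb R),\qquad\mathbb P(|\xi|\ge b+1/\kappa)\ge e^{-3}p_0.\tag{12}$$
In particular, for fixed $t$ and $\lambda=(|\xi|-b-t/\kappa)^+$,
$$\mathbb E(\kappa\lambda)^j\le j!\,p_0e^{-t},\qquad j=1,2,\dots\tag{13}$$

*Step 2: A criterion for a trap.* Write points as $(t,y,v)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-1-d}$, where $n-1-d\ge\max\{2,n/3\}$. Let $B$ be a centered ball in $\mathbb R^d$ or the whole space. Let $\phi$ be a $6$-Lipschitz seminorm whose sublevel sets in $B$ are bounded. For $0<\varepsilon\le1/\kappa$ put
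$$\Omega_0=\mathbb R\times B\times\{0\},\qquad\Omega=\{(t,y,0)\in\Omega_0:\phi(y)\le b+t/\kappa\},\qquad f=\phi(y)-\varepsilon t.$$
Define
$$X=\phi(\pi_B(y)),\qquad Q=\rho_\Omega^2-\rho_{\Omega_0}^2,\qquad\underline F=\min\{X,\,b+t/\kappa\}-\varepsilon t+M\rho_{\Omega_0}.$$
The function $Q$ does not depend on $v$.

If $X\le b+t/\kappa$, the projections on $\Omega$ and $\Omega_0$ coincide, and $F=\underline F$. Otherwise the projection $(t',y',0)$ on $\Omega$ satisfies $\phi(y')=b+t'/\kappa$. Here $t'\ge t$, because $\Omega$ is stable under increasing $t$. Also $(t'-t)^2\le\|\pi_\Omega-\pi_{\Omega_0}\|^2\le Q$. Therefore, in both cases,
$$\underline F\le F\le\underline F+\frac{\sqrt Q}\kappa+\frac{MQ}{2\|v\|}.\tag{14}$$
The same two cases give $F\ge-\varepsilon t^++M\rho_\Omega$. All sets $\Omega\cap\{t\le\mathrm{const}\}$ are bounded, so $F_1$ is coercive on the half-space $\{t\le1\}$.

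Now evaluate $X$ and $Q$ at a standard Gaussian point, and put $p=\mathbb P(X\ge b+1/\kappa)$. Suppose that
$$\mathbb E\sqrt Q\le Cp/\kappa,\qquad\mathbb EQ\le Cp/\kappa^2,\tag{15}$$
and that the Gaussian average of $\underline F$ satisfies
$$\underline F_1(1,y,v)\ge\underline F_1(1,0,0)\quad\text{for all }y,v.\tag{16}$$
The event $\{t\le0,\ X\ge b+1/\kappa\}$ shows that $\underline F_1(1,0,0)-\underline F_1(0)\ge p/(2\kappa)-\varepsilon$. The Gaussian mean of $\|v\|^{-1}$ is at most $C/\sqrt n$. So (14) gives, for all $y,v$,
$$F_1(1,y,v)-F_1(0)\ge\frac p\kappa\Big(\frac12-\frac{C(1+M/\sqrt n)}\kappa\Big)-\varepsilon .$$
Take $b=C_1(1+M/\sqrt n)$ with a large absolute constant $C_1$, and $\varepsilon=p/(4\kappa)$. Then the right-hand side is positive. Thus $(\Omega,f)$ is a trap, with $U$ the intersection of $\{t<1\}$ and a large open ball.

*Step 3: The first bound.* Take $d=1$, $B=\mathbb R$ and $\phi(y)=|y|$. Then $\underline F$ is even in each of the coordinates $y,v_i$ and nondecreasing in their absolute values. A shift stochastically increases the absolute value of a centered normal variable, so (16) holds.

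By (12), $p\ge e^{-3}p_0$. Put $\lambda=(|y|-b-t/\kappa)^+$. Moving only $t$ shows that $Q\le(\kappa\lambda)^2$. If $t\ge-\kappa$, moving only $y$ shows that $Q\le\lambda^2$. Since $\mathbb E[e^{-t};\,t<-\kappa]\le C/\kappa^2$, (13) yields (15). The slope of the trap is at least
$$cp_0/\kappa\ge ce^{-b^2}\ge ce^{-CM^2/n}.$$
This proves the first bound.

*Step 4: Random slabs.* In view of the first bound, it remains to treat $C_2\sqrt n\le M\le c_1n$, where $C_2$ is large and $c_1$ is small. Put $d=\lfloor n/2\rfloor$. For small $c_1$, this range forces $d$ to be large and $b\le\sqrt d$, so that $\kappa\le2\sqrt d$.

Let $B$ have radius $r=\sqrt d/2$, and let
$$\phi(y)=r^{-1}\max_{i\le N}|\langle G_i,y\rangle|,\qquad N=\lceil1/p_0\rceil\le e^d,$$
where the $G_i$ are independent standard Gaussian vectors in $\mathbb R^d$. We claim that $\mathbb EQ\le C/\kappa^2$ when the expectation is also taken over the $G_i$.

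Put
$$\theta=\frac y{\|y\|},\quad\xi_i=\langle G_i,\theta\rangle,\quad W_i=G_i-\xi_i\theta,\quad\ell=b+\frac t\kappa,\quad\lambda_i=(|\xi_i|-\ell)^+,$$
and $S=\kappa\sum_i\lambda_i(1+\|W_i\|/\sqrt d)$. Given $(t,y)$, all the $\xi_i$ and $W_i$ are independent. Expanding the fourth power and using (13) and $Np_0\le2$, we get
$$\mathbb E[S^4\mid t,y]\le C(1+e^{-4t}).\tag{17}$$
Increasing $t$ from the projection on $\Omega_0$ shows that $Q\le S^2$. The event
$$\mathcal E=\{\|y\|\ge r,\ \ell\ge0,\ S\le\sqrt d\}$$
fails with probability at most $e^{-cd}+e^{-\kappa^2/2}+C/d^2\le C/\kappa^4$. By the Cauchy–Schwarz inequality, $\mathbb E[Q;\mathcal E^c]\le C/\kappa^2$.

On $\mathcal E$ we move along the sphere instead. Let
$$u=\frac1d\sum_i\operatorname{sgn}(\xi_i)\lambda_iW_i,$$
let $u_i$ be this sum without its $i$-th term, and put $\zeta_i=\langle W_i,u_i\rangle$. The vectors $u$ and $u_i$ are orthogonal to $\theta$ and have norm at most $S/(\kappa\sqrt d)$. The point $y'=r(\theta-u)/\sqrt{1+\|u\|^2}$ lies in $B$, and
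$$\|y-y'\|^2-\|y-r\theta\|^2\le r\|y\|\,\|u\|^2 .$$
Increasing $t$ by $\kappa(\phi(y')-\ell)^+$ produces a point of $\Omega$. So
$$Q\le r\|y\|\,\|u\|^2+\kappa^2\sum_i\Big(\big(|\xi_i-\langle W_i,u\rangle|-\ell\big)^+\Big)^2.\tag{18}$$
By (17), the first term has expectation at most $C/\kappa^2$. Since $|\xi_i|=\min\{|\xi_i|,\ell\}+\lambda_i$ and $\ell\ge0$,
$$\big(|\xi_i-\langle W_i,u\rangle|-\ell\big)^+\le\lambda_i\Big|1-\frac{\|W_i\|^2}d\Big|+|\zeta_i|\,\mathbf 1\{|\xi_i|\ge\ell-|\zeta_i|\}.$$

The first summand has mean square at most $Cp_0/(\kappa^2d)$ by (13). For the second, note that $\|u_i\|\le1/\kappa$ on $\mathcal E$. Condition on $t$, $y$ and all $G_j$ with $j\ne i$. Then $\xi_i$ and $\zeta_i$ are independent, and $\zeta_i$ is centered normal with variance $\|u_i\|^2$. If $\|u_i\|\le1/\kappa$, then by (12) the conditional mean square of the second summand is at most
$$p_0e^{-t}\,\mathbb E_{\zeta_i}\big[\zeta_i^2e^{\kappa|\zeta_i|}\big]\le Cp_0e^{-t}\|u_i\|^2 .$$
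By (17), its expectation is again at most $Cp_0/(\kappa^2d)$. Summing over $i$, the second term of (18) contributes at most $C/d\le C/\kappa^2$ on $\mathcal E$. The claim is proved.

By (12), the mean of $p$ over the $G_i$ is at least
$$\mathbb P(\|y\|\ge r)\big(1-(1-e^{-3}p_0)^N\big)\ge c_0$$
for an absolute constant $c_0>0$. Hence $p\ge c_0/2$ with probability at least $c_0/2$. Also $\max_i\|G_i\|\le3\sqrt d$ with probability at least $1-Ne^{-2d}\ge1-e^{-d}$. By Markov's inequality, we can fix the $G_i$ so that $\phi$ is $6$-Lipschitz, $p\ge c_0/2$ and $\mathbb EQ\le C/\kappa^2$. This gives (15).

*Step 5: Verification of (16) for the slabs.* The Gaussian average of $\min\{X,b+t/\kappa\}$ is even in $y$. Its gradient and Hessian in $y$ have norm at most $6$. So moving from $0$ to $y$ decreases it by at most $6\min\{\|y\|,\|y\|^2\}$.

Let $\psi(y,v)$ be the Gaussian average of $\rho_{\Omega_0}$. It is convex and even in $v$, so
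$$\psi(y,v)\ge\psi(y,0)=\mathbb E\,\varrho(\|y+z_y\|^2),\qquad\varrho(s)=\mathbb E\sqrt{((\sqrt s-r)^+)^2+\|z_v\|^2}.$$
The function $\varrho$ is nondecreasing, and $\varrho'\ge c/\sqrt n$ on $[d/2,2d]$. The variable $\|y+z_y\|^2$ is distributed as $\chi^2_{d+2j}$, where $j$ is Poisson with mean $\|y\|^2/2$. For $\|y\|\le1$ this gives
$$\psi(y,0)-\psi(0,0)\ge\mathbb P(j\ge1)\big(\mathbb E\varrho(\chi^2_{d+2})-\mathbb E\varrho(\chi^2_d)\big)\ge c\|y\|^2/\sqrt n .$$
By convexity, the difference is at least $c\|y\|/\sqrt n$ for $\|y\|\ge1$. Hence (16) holds when $M\ge C_2\sqrt n$.

Step 2 now yields a trap of slope $p/(4\kappa)\ge c\sqrt n/M$. ∎

**Corollary 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $n\ge4$ and $0<\varepsilon\le\varepsilon_0$,*
$$\inf\{m:\Delta_n(m)\le\varepsilon\}\ \asymp\ \sqrt n\,\min\Big\{\frac1\varepsilon,\ \sqrt{n+\ln\frac1\varepsilon}\Big\},$$
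*where $\asymp$ denotes equality up to absolute constant factors.*

*Proof.* By Theorem 4, each of $m=\sqrt n/\varepsilon$ and $m=14\sqrt{n(n+\ln(1/\varepsilon))}$ gives $\Delta_n(m)\le\varepsilon$.

Conversely, let $m$ be at most $c'$ times the right-hand side, where $c'$ is a small constant. If $\ln(1/\varepsilon)\le n$, then $m\le\sqrt2\,c'n$, and the second bound of Theorem 5 gives $\Delta_n(m)\ge c\min\{1,\varepsilon/c'\}>\varepsilon$. Otherwise $m^2/n\le2c'^2\ln(1/\varepsilon)$, and the first bound gives $\Delta_n(m)\ge c\sqrt\varepsilon>\varepsilon$. ∎

## 6 Conclusions

The projective penalty is exact for every coefficient, but after smoothing the coefficient matters even for linear programs. The smallest coefficient that works for all convex problems, with the best rotation-invariant kernel, lies between $(n-2)L$ and $(n+2)L$. A finite coefficient can work only if the kernel has heavy tails, and the kernel (6) with $M=(n+2)L$ is a suitable choice for the successive smoothing method. With the Gaussian kernel the coefficient must grow with the required accuracy, at the rate given by Corollary 2.

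The negative results show that false minima exist in the worst case. They do not say how often a particular run reaches one. The exact value of $\inf_\mu m^*(\mu)$ within $[n-2,n+2]$ remains open.
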